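# Perfectly Private Distributed k-nn Classification: Optimal Communication for Large k and Small Coalitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Organizations that cannot pool their records may still want to classify new cases from all of them. Kantarcıoğlu and Clifton gave a private $k$-nearest neighbor protocol for $n$ sites that uses $O(n^2k^2)$ secure comparisons, public-key encryption and a helper, and assumes no collusion. We give a protocol that needs no helper and is perfectly private against any semi-honest minority, given private channels. We also prove a lower bound, answering their question about the cost of privacy in the unconditional setting. Let $H$ be the number of bits needed to describe one site's $k$ nearest neighbors. With $N$ parties, of which $t<N/2$ may collude, the optimal communication lies between $\frac{N-1}{N-1-t}nH$ and $\frac{N-1}{N-2t}nH$, up to factors $1\pm o(1)$. This holds as $k\to\infty$, provided that $t$, $\log n$ and the item length are $k^{o(1)}$, and that there are at most $\sqrt k$ classes or at least $k^{\Omega(1)}$ sites. The bounds agree, including the leading constant, when $t=1$ or $t=o(N)$.

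## 1 Introduction

A classifier usually improves with more data, but much useful data is held by organizations that may not share it. Suppose a bank wants to judge a transaction by the $k$ most similar transactions recorded at other banks. The others may agree to contribute to a verdict, while refusing to disclose their records or even whether those records affected it. We ask how much communication such a guarantee requires.

Kantarcıoğlu and Clifton [1] studied this problem for a public query and horizontally partitioned data. Their main theorem gives computational privacy against semi-honest parties, provided that no two collude. With $n$ sites, $m$-bit distances and keys of length $\kappa$, their protocol sends $O(n^2k^2m\kappa)$ bits. They closed by asking whether privacy can be proved to have a cost.

We strengthen their theorem and bound that cost from both sides. Let $N$ count all parties, and let $H$ be the logarithm of the number of possible lists of $k$ local neighbors. Parties are semi-honest and use private channels.

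- Our protocol is *perfectly* private against any $t<N/2$ colluding parties, without a helper, setup or hardness assumption (Theorem 1).
- For any $0<\delta\le1$, it sends at most $(1+\delta)\frac{N-1}{N-2t}nH$ bits plus an explicit additive term (Theorem 2).
- Every perfectly private protocol in which the querying party is not a data site sends at least $\frac{N-1}{N-1-t}nH$ bits minus an explicit additive term. The bound extends to sufficiently small statistical error (Theorem 3).

The additive terms are of lower order if $k\to\infty$, the parameters $t$, $\log n$ and the item length are $k^{o(1)}$, and there are at most $\sqrt k$ classes or at least $k^{\Omega(1)}$ sites. In that range we obtain the optimal leading constant for $t=1$ and for $t=o(N)$. For the parties of [1], with no collusion, the optimum is $(1+o(1))(n+1)H$ bits. Perfect privacy thus costs one list more than sending all $n$ lists, optimally compressed, in the clear. When $t\ge2$ is a constant fraction of $N$, a gap remains.

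The protocol keeps almost all of the data out of general secure computation. Each site compresses its sorted list and secret-shares it once. A small secure computation examines a sample of each list and decides which pieces are needed. These pieces are retrieved from the shares without anyone learning which they are, and a second small computation takes the vote. For the lower bound, we show that privacy forces the messages on a site's links to determine nearly its whole list.

Section 2 reviews earlier work and the tools we use. Section 3 gives the protocol and proves its privacy. Section 4 proves the upper and lower bounds on its cost.

## 2 Related Work

Private $k$-nn classification over several data owners has been studied further since [1], with an emphasis on practical protocols [2,3,4]. Under public-key assumptions, selection can be very cheap. Naor and Nissim [5] and Aggarwal, Mishra and Pinkas [6] compute a two-party median with communication polylogarithmic in the list length. Such protocols give a weaker guarantee than ours and can use fewer bits. Theorem 3 shows that these savings are unavailable for unconditionally private $k$-nn classification.

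Unconditional protocols follow from general circuit evaluation [7], and the best general methods have cost proportional to circuit size when $t/N$ is bounded below $1/2$ [8]. A circuit that reads the lists in plain form has $nk(m+q)$ inputs, where $q$ is the length of a class label. Two sorted lists can also be merged securely with linear communication [9]. These approaches do not determine the leading constant. Moreover, $nk(m+q)$ exceeds our total cost by a factor of order $\log k$ when $m=\log k+O(1)$ and $q,t$ are fixed.

Data, Prabhakaran and Prabhakaran [10] proved general lower bounds for three parties, using the fact that the links of a party without output reveal its input up to equivalence. Damgård, Larsen and Nielsen [11] gave multiparty bounds for specially constructed functions. Damgård, Li and Schwartzbach [12] treated general functions when each party privately chooses whether to receive the output. Sun [13] recently found the exact communication rate of secure summation by averaging over sets of honest parties. Our lower bound uses the principle of [10] and the averaging of [13]; the step specific to $k$-nn is Lemma 5. To our knowledge, bounds with matching leading constants were not previously known for private $k$-nn classification.

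Our protocol also combines known ideas: selection from regular samples of sorted lists [14], enumerative coding [15], packed secret sharing [16], private retrieval from Reed–Solomon coded storage [17,18], and private table lookup within a secure computation [5]. The contribution is to arrange them so that sharing the compressed input is the only leading-order expense.

We use two standard results on semi-honest security. Circuit size includes input, output and random bits.

**Fact 1** ([7]; see [19] for a full proof). *A group of $2t+1$ parties can evaluate a randomized Boolean circuit of size $G$ and depth $D$, with private inputs and outputs, with perfect privacy against any $t$ of them. This takes $G\cdot\mathrm{poly}(t)$ bits and $O(D+1)$ rounds.*

Any number of other parties may supply inputs and receive outputs. Such a party splits each input bit into exclusive-or shares for $t+1$ group members, and receives each output bit as fresh shares from those members. This multiplies the size by $O(t)$ and adds $O(\log(t+1))$ to the depth.

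**Fact 2** (Composition [20]). *A perfectly private protocol that makes sequential calls to a trusted party remains perfectly private when each call is replaced by a perfectly private protocol for it.*

## 3 Perfectly Private k-nn Classification

There are $N$ parties: sites $S_1,\dots,S_n$ with $n\ge2$, a separate querying party $O$, and possibly helpers without input. Every pair has a private link. The parties have independent random coins and no other setup. We fix $t$ with $1\le t<N/2$.

The query is public, so each site finds its own $k$ nearest records. The input of $S_i$ is the list
$$X_i=((d_{i1},c_{i1}),\dots,(d_{ik},c_{ik})),\qquad 0\le d_{i1}\le\dots\le d_{ik}<M,\quad 0\le c_{ij}<L,$$
of their distances and classes. Here $M=2^m$ and $L=2^q$, with $m\ge2$ and $q\ge1$.

Items are ordered lexicographically by $(d_{ij},i,j)$. Ties can instead be randomized by appending low-order bits to the distances, as in [1]. The $k$ smallest of the $nk$ items are the *winners*. The result $f(X)$ is the most frequent class among the winners, with ties going to the smallest class. Only $O$ receives it.

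A protocol is *$(t,\varepsilon)$-private* if, for every input:

- $O$ outputs $f(X)$ with probability at least $1-\varepsilon$; and
- the joint view of any set $A$ of at most $t$ parties can be simulated to within statistical distance $\varepsilon$ from the inputs of $A$, together with $f(X)$ if $O\in A$.

When $\varepsilon=0$ it is *perfectly $t$-private*. Logarithms are to base 2, and we put
$$H=\log\binom{M+k-1}{k}+kq,\qquad \lambda=m+q+\lceil\log nk\rceil .$$
There are exactly $2^H$ lists. We have $\lambda\ge4$ and $k\le H\le\lambda k$. If $M\ge k$, then $H=k(m+q-\log k)+O(k)$.

The protocol has a parameter $0<\delta\le1$. The notation $\tilde O(\cdot)$ hides a factor bounded by a fixed polynomial in $t$, $\lambda$ and $1/\delta$.

### 3.1 The Algorithm

We must identify the parts of the lists that matter, store each list in about $H$ bits, and retrieve the required parts privately.

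**Choosing what to read.** Let $s=\lceil k^{2/3}\rceil$ and $K=\lceil k/s\rceil$. Cut each list into consecutive *chunks* $0,\dots,K-1$, all of length $s$ except possibly the last. The *head* of a chunk is its first item.

List the chunks of positive index, over all sites, as $Z_1,Z_2,\dots$ in increasing order of their heads. Let $a_i(w)$ be the number of $Z_1,\dots,Z_w$ that belong to $S_i$. These are its chunks $1,\dots,a_i(w)$. Set
$$r=\begin{cases}\min\{n,K-1\}&\text{if } nL\le k^{2/3},\\ K-1&\text{otherwise,}\end{cases}\qquad u=K-1-r .$$
The chunks of $S_i$ with index less than $a_i(u)$ are *settled*. The *candidates* are chunk $a_i(u)$ of each site $S_i$, together with $Z_{u+1},\dots,Z_{K-1}$. There are $n+r$ candidates, and the heads determine them.

**Lemma 1.** *The settled chunks contain $us$ items, all of them winners. The other winners are the $k-us$ smallest items of the candidates.*

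*Proof.* Let $R_w$ be the rank of the head of $Z_w$ among all items. For each $i$, chunks $0,\dots,a_i(w)-1$ of $S_i$ are full and precede this head. Chunks of index greater than $a_i(w)$ follow it. Since $\sum_i a_i(w)=w$,
$$ws<R_w\le(w+n)s .$$
For $w\ge K$ we get $R_w>k$, so $Z_w$ contains no winner. Every other chunk is settled or a candidate.

There are $u$ settled chunks, all full. If $u\ge1$, then $r=n$, so $R_u\le(K-1)s<k$. The settled items precede the head of $Z_u$ and are therefore winners. The remaining $k-us$ winners lie in the candidates, and are the smallest items there. $\square$

**Compressing a list.** Cut each chunk into *blocks* of $B=\lceil12\lambda/\delta\rceil$ items, the last possibly shorter. Consider a block of $B'$ items with first distance $d^-$ and last distance $d^+$. Its *record* contains:

- $d^-$ and $d^+$;
- the lexicographic index of its distance sequence among all nondecreasing sequences of length $B'$ in $[d^-,d^+]$, written in $\lceil\log\binom{d^+-d^-+B'}{B'}\rceil$ bits; and
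- its $B'$ classes.

A record has at most $2m+B'(m+q)\le3\lambda B'$ bits. The *code* of a chunk consists of one $2\lambda$-bit pointer per block, followed by the records. A pointer gives the offset of its record from the first record; it fits because $3\lambda k\le2^{2\lambda}$. The *table* of a site is the concatenation of its chunk codes.

**Lemma 2.** *A chunk code has at most $5\lambda s$ bits. A table has at most $H'=(1+\delta/3)H+4\lambda K$ bits. A record can be encoded and decoded in time $\mathrm{poly}(B,\lambda)$.*

*Proof.* The first claim follows from the record and pointer lengths.

Fix a list, and choose for each block any nondecreasing sequence of the same length in that block's interval $[d^-,d^+]$. The concatenation is nondecreasing, and different choices give different concatenations. Hence
$$\prod_{\text{blocks}}\binom{d^+-d^-+B'}{B'}\le\binom{M+k-1}{k}.$$
Before rounding, the indices and classes thus occupy at most $H$ bits. Each block adds at most $2m+2\lambda+1\le4\lambda$ bits. There are at most $k/B+K$ blocks, and $4\lambda k/B\le\delta k/3\le\delta H/3$.

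Finally, exactly $\binom{d^+-y+B'}{B'}$ of the sequences have first entry at least $y$. These counts let us convert between a sequence and its index one entry at a time, using binary search on $y$ to decode. $\square$

**Storing and reading the tables.** Put
$$\ell=\min\{N-2t,\lceil6t/\delta\rceil\},\qquad h=\ell+2t\le N,$$
and designate $h$ parties as *holders*. Let $F$ be the smallest field of characteristic 2 with at least $h+\ell$ elements. Fix distinct points $\alpha_1,\dots,\alpha_h,\beta_1,\dots,\beta_\ell\in F$.

Let $P$ be the least multiple of $\ell\log|F|$ that is at least $5\lambda s$. Pad every table to $J=\lceil H'/P\rceil+1$ *pages* of $P$ bits. Then $P=\tilde O(s)$, and $J=O(K)$ because $H\le\lambda Ks$. Each chunk code lies within the page where it starts and the next page.

View a page $p$ as a matrix over $F$ with $\ell$ columns. For each row $y$, its owner chooses a uniformly random polynomial $G_{p,y}$ of degree at most $\ell+t-1$ whose values at $\beta_1,\dots,\beta_\ell$ form that row. Holder $j$ receives the *share* $G_{p,y}(\alpha_j)$.

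Suppose we want to read a secret page $p^*$ from a public set $\mathcal R$ of pages. For every $p\in\mathcal R$ and column $e$, choose an independent uniformly random polynomial $Q_{p,e}$ of degree at most $t$, subject to
$$Q_{p,e}(\beta_e)=\begin{cases}1&\text{if }p=p^*,\\0&\text{otherwise.}\end{cases}$$
Holder $j$ receives the *queries* $Q_{p,e}(\alpha_j)$. For each $y$ and $e$ it computes the *answer*
$$\sum_{p\in\mathcal R}Q_{p,e}(\alpha_j)\,G_{p,y}(\alpha_j).\tag{1}$$
The $h$ answers are values of one polynomial of degree at most $\ell+2t-1=h-1$. Interpolation gives its value at $\beta_e$, which is entry $(y,e)$ of page $p^*$.

For the candidate $a_i(u)$ of $S_i$, we take $\mathcal R$ to be the $J$ pages of $S_i$. The owners of the other $r$ candidates must stay secret, so for them $\mathcal R$ consists of all $nJ$ pages.

---

**Protocol 1** Perfectly private $k$-nn classification

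1. Each site builds its table and sends the shares to the holders.
2. Each site prepares a *directory* giving the head of each chunk and the offset of its code. If $u>0$, the directory also gives, for each chunk and class, the number of earlier items of that class in the site's list.
3. Using Fact 1, the parties evaluate a circuit $\Gamma_1$ on the directories. It finds the candidates, generates queries for the two pages of each, and outputs to each holder its own queries.
4. Each holder computes its answers (1) locally.
5. Using Fact 1, the parties evaluate a circuit $\Gamma_2$ on the directories and answers. It finds the candidates again, recovers and decodes them, and selects their $k-us$ smallest items. It adds the class counts of the settled chunks and outputs the winning class to $O$.

---

*Example 1.* Let $n=L=2$ and $k=64$, so that $s=16$, $K=4$, $r=2$ and $u=1$. Suppose chunks $1,2,3$ have heads at distances $10,20,30$ at $S_1$ and $15,50,60$ at $S_2$. Then $a_1(1)=1$ and $a_2(1)=0$. Chunk 0 of $S_1$ is settled, and its votes come from the directory. The candidates are chunks 1 and 2 of $S_1$ and chunks 0 and 1 of $S_2$. Their 48 smallest items complete the vote.

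### 3.2 Security of the Protocol

**Theorem 1.** *For every $1\le t<N/2$, Protocol 1 computes $f$ with perfect $t$-privacy against semi-honest parties.*

*Proof.* Interpolating (1) recovers the requested pages for every choice of coins. By Lemmas 1 and 2, $\Gamma_2$ then counts exactly the votes of the winners. The output is always $f(X)$.

By Fact 2, we may assume that a trusted party evaluates both circuits. Fix the inputs and a coalition $A$ of at most $t$ parties. Beyond its own inputs and coins, $A$ receives shares from sites outside $A$, queries from $\Gamma_1$, and the result if $O\in A$. The number of values of each kind depends only on public parameters.

A uniformly random polynomial of degree at most $\ell+t-1$ with $\ell$ prescribed values takes independent uniform values at any $t$ other points. So does a uniformly random polynomial of degree at most $t$ with one prescribed value. All prescribed values in the protocol are determined by the inputs, and the polynomials are chosen independently. The shares and queries that $A$ receives are therefore jointly uniform and independent of its coins.

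The simulator draws these values and the coins of $A$ uniformly, and supplies $f(X)$ if $O\in A$. It computes everything else in the view, including the answers of holders in $A$, as the protocol does. The resulting distribution is exactly the real one. $\square$

## 4 Communication and Computation Costs

### 4.1 Cost of the Protocol

**Theorem 2.** *For $1\le t<N/2$ and $0<\delta\le1$, Protocol 1 takes $\mathrm{poly}(t,\lambda,1/\delta)$ rounds and sends at most*
$$(1+\delta)\,\frac{N-1}{N-2t}\,nH+\tilde O(E)\ \text{ bits},\qquad\text{where } E=nk^{2/3}+\min\{k,\ nLk^{1/3}\}.$$

*Proof.* Write $\rho=(N-1)/(N-2t)$, so that $1\le\rho\le2t$. In Step 1, a site sends $JP/\ell$ bits to each holder other than itself. If $h=N$, this totals $\rho JP$. Otherwise $\ell\ge6t/\delta$, and the total is at most $(h/\ell)JP\le(1+\delta/3)JP$. Since $JP\le H'+2P$ and $(1+\delta/3)^2\le1+\delta$, Step 1 costs at most
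$$n(1+\delta/3)\rho(H'+2P)\le(1+\delta)\rho nH+\tilde O(nk^{2/3}).$$

By Fact 1, it remains to build $\Gamma_1$ and $\Gamma_2$ with size $\tilde O(E)$ and depth $\tilde O(1)$.

If $nL\le k^{2/3}$, the minimum in $E$ is $nLk^{1/3}$. The directories then have $\tilde O(nKL)$ bits, and the candidates have at most $2ns$ items. Otherwise the minimum is $k$ and $u=0$. The directories then have $\tilde O(nK)$ bits, and the candidates have at most $ns+k$ items. In both cases these quantities are $\tilde O(E)$.

We use three standard operations on $w=\tilde O(E)$ words of $\tilde O(1)$ bits. Each has circuits of size $\tilde O(w)$ and depth $\tilde O(1)$:

- sorting, by Batcher's network [21];
- summing or copying along runs of equal keys, by repeated doubling; and
- answering $w$ lookups in an array of $w$ words, by sorting requests and entries together by address, copying each entry to its requests, and sorting back.

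Circuit $\Gamma_1$ sorts the heads of the chunks of positive index to find $Z_1,\dots,Z_{K-1}$. If $u>0$, it obtains each $a_i(u)$ by comparing that site's heads with the head of $Z_u$. The directories then give the page numbers. The sets $\mathcal R$ of all reads have total size
$$2nJ+2rnJ=O(nK^2)=O(nk^{2/3}).$$
Generating the queries takes $\tilde O(1)$ gates for each element of each set, in parallel.

Circuit $\Gamma_2$ repeats the address computation and interpolates $2(n+r)$ pages, at a cost of $\tilde O(s)$ each. It shifts each pair of pages to align the chunk code. The pointers are now in fixed positions, so one batch of lookups fetches $3\lambda B$ bits from the start of each record, with zeros beyond the end. By Lemma 2, each record is decoded by a circuit of size $\tilde O(1)$. A chunk has one of at most two public lengths. The circuit decodes for both, selects the correct result, and pads a short chunk with dummy items that sort last.

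Next, $\Gamma_2$ sorts the decoded items and keeps the first $k-us$, each with weight one. If $u>0$, it adds $nL$ weighted classes, taken from entry $a_i(u)$ of each directory. It sorts by class, sums the weights in each run, and selects the largest sum, breaking ties by class. Every stage has size $\tilde O(E)$ and depth $\tilde O(1)$. $\square$

The protocol is also computationally efficient. Building and sharing the tables takes $\tilde O(nk)$ time, and computing all answers takes $\tilde O(nK^2s)=\tilde O(nk^{4/3})$.

The protocol of [1] has a constant number of rounds, while Protocol 1 does not. If computational privacy suffices, Fact 1 can be replaced by garbled circuits [22]. Given a pseudorandom generator, these evaluate a circuit of size $G$ in constant rounds with $G\cdot\mathrm{poly}(t,\kappa)$ bits. Our protocol then has constant rounds and the same leading term, with the additive term multiplied by $\mathrm{poly}(\kappa)$.

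### 4.2 A Lower Bound

We allow any finite number of rounds and unlimited computation. As in [10], each message belongs to a prefix-free set determined by the earlier messages on its link. This set may consist of the empty string alone. The convention permits variable lengths while ensuring that timing carries no free information. The *cost* of a protocol is its expected number of bits on the worst input.

**Theorem 3.** *Let $1\le t<N/2$, and suppose $\eta=4nk(L+m)\varepsilon\le1$. Every $(t,\varepsilon)$-private protocol for $f$ has cost at least*
$$(1-\eta)\,\frac{N-1}{N-1-t}\,nH-O\big(n\lambda^{3/2}\sqrt k\big).$$

Fix such a protocol. Let $T_i(x,Y)$ be the transcript of all links of $S_i$ when it holds $x$ and the other sites hold $Y$. Because $S_i$ learns almost nothing about $Y$, this transcript must serve for every possible $Y$.

**Lemma 3.** *For every $i$ and $Y$ there is a randomized map $g_Y$ such that, for all $x$ and $Y'$,*
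$$\Pr[g_Y(T_i(x,Y'))\ne f(x,Y)]\le3\varepsilon .$$

*Proof.* A transcript $\tau$ occurs exactly when the coins of $S_i$ are consistent with $(x,\tau)$ and the coins of the other parties are consistent with $(Y,\tau)$. The latter coins, together with $Y$ and $\tau$, determine the output of $O$. The two sets of coins are independent, so the conditional distribution of the output given $\tau$ depends on $Y$ but not on $x$.

Let $g_Y(\tau)$ sample from this distribution, answering arbitrarily where it is undefined. On $T_i(x,Y)$, it errs with probability at most $\varepsilon$. The simulator for $S_i$ receives only $x$, so $T_i(x,Y)$ and $T_i(x,Y')$ are within statistical distance $2\varepsilon$. $\square$

Not every list can be recovered from the values of $f$. For example, a list that begins with more than $k/2$ equal classes hides its remainder. We therefore restrict attention to lists whose votes stay close.

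Put $\Delta=\lceil\sqrt{2k\ln(4kL)}\rceil=O(\sqrt{k\lambda})$ and $k'=k-2\Delta$. If $k'\le0$, then $H\le2\Delta\lambda$, and Theorem 3 is trivial because $\frac{N-1}{N-1-t}\le2$. Assume $k'>0$. Let $\mathcal X$ be the set of lists such that:

- all distances lie in $[1,M-2]$;
- in every prefix of length at most $k'$, the counts of any two classes differ by at most $\Delta$; and
- the last $2\Delta$ items equal $(M-2,0)$.

**Lemma 4.** $\log|\mathcal X|\ge H-O(\lambda^{3/2}\sqrt k)$.

*Proof.* Choose $k'$ classes uniformly and independently. By Hoeffding's inequality, the count of a given class in a given prefix differs from its mean by more than $\Delta/2$ with probability at most $2e^{-\Delta^2/(2k)}\le1/(2kL)$. By a union bound, at least $L^{k'}/2$ class sequences are admissible.

A nondecreasing sequence of $k$ distances is determined by three things: its last $2\Delta$ entries, the numbers of entries equal to $0$ and to $M-1$ among the first $k'$, and those first $k'$ entries after clamping to $[1,M-2]$. So at least $\binom{M+k-1}{k}/(M^{2\Delta}(k+1)^2)$ distance sequences are admissible. Therefore
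$$\log|\mathcal X|\ge H-2\Delta(m+q)-2\log(k+1)-1.\qquad\square$$

**Lemma 5.** *For each $i$, a deterministic algorithm recovers any list $x\in\mathcal X$ held by $S_i$ from at most $k(L+m)$ adaptively chosen values $f(x,Y)$.*

*Proof.* Suppose the first $j-1$ items are known, where $j\le k'$. We find the next item $(d_j,c_j)$. Let $\mu_c$ be the count of class $c$ among the known items.

For two classes $a<b$, put $\sigma=\mu_a+\mu_b+k-j$. Since $k-j\ge2\Delta$, we have $\sigma\ge2\max_c\mu_c$. We can therefore add $k-j$ *padding* votes for $a$ and $b$ that bring their counts to $\lfloor\sigma/2\rfloor$ and $\lceil\sigma/2\rceil$, respectively. There are now $k-1$ votes. A final vote for $a$ makes $a$ win, using the tie rule if necessary. A final vote for $b$ makes $b$ win.

Choose another site $S_{i'}$. Give it the padding items at distance $0$, one *probe* item at a distance $\theta\in[1,M-1]$, and $j-1$ items at distance $M-1$. Put all items of the remaining sites at distance $M-1$. No item at that distance wins, since $S_i$ has $k$ closer ones. The winners are thus the padding, the first $j-1$ items of $x$, and the earlier of the probe and item $j$ of $x$.

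To find $c_j$, take $\theta=M-1$, so that item $j$ casts the final vote. If the result is $a$, then $c_j\ne b$. Otherwise $c_j\ne a$. Each evaluation eliminates one of two chosen classes, so $L-1$ evaluations determine $c_j$.

To find $d_j$, let $\{a,b\}$ consist of $c_j$ and one other class, and give the probe that other class. The result tells us whether item $j$ precedes the probe. This tests $d_j\le\theta$ if $i<i'$, and $d_j<\theta$ otherwise. Binary search determines $d_j$ in at most $m$ evaluations. $\square$

*Proof of Theorem 3.* Run the algorithm of Lemma 5, answering each request $Y$ by $g_Y(T_i)$. For a fixed $x\in\mathcal X$, the sequence of requests made when all answers are correct is fixed. Apply Lemma 3 and a union bound to that sequence. Whatever the other sites hold, this *decoder* recovers $x$ from $T_i$ except with probability $3k(L+m)\varepsilon$.

Now draw $X_1,\dots,X_n$ independently and uniformly from $\mathcal X$. Fix a set $A$ of $t$ parties. Let $\nu$ be the number of sites outside $A$, and let $U$ be the tuple of their lists. Let $W_A$ be the concatenation, in a fixed order, of the transcripts on links with neither end in $A$. It can be parsed uniquely. The view of $A$ and the string $W_A$ together determine every $T_i$.

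For an integer $w\ge1$, the coalition can try each string of length less than $w$ in place of $W_A$ and run the decoders. This gives a set of fewer than $2^w$ guesses for $U$. With the real view, the set contains $U$ with probability at least
$$\Pr[|W_A|<w]-3nk(L+m)\varepsilon .$$
The simulated view depends on $U$ only through $f(X)$. For each fixed class supplied to the simulator, the guesses are independent of $U$. Summing over the $2^q$ classes, the success probability with the simulated view is at most $2^{w+q}/|\mathcal X|^\nu$. The two success probabilities differ by at most $\varepsilon$, so
$$\Pr[|W_A|<w]\le\eta+2^{w+q}/|\mathcal X|^\nu .$$
Let $w^*=\lfloor\nu\log|\mathcal X|\rfloor-q$. Summing tail probabilities gives
$$\mathbb E|W_A|\ \ge\ \sum_{w=1}^{w^*}\big(1-\eta-2^{w-w^*}\big)\ \ge\ (1-\eta)\,\nu\log|\mathcal X|-q-3.\tag{2}$$
This also holds if $w^*\le0$, since the right side is then negative.

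Average (2) over all sets $A$ of size $t$. The average of $\nu$ is $n(N-t)/N$. Each link avoids $A$ with probability
$$\pi=\frac{(N-t)(N-t-1)}{N(N-1)}\ge\frac14 .$$
The expected total communication $C$ therefore satisfies
$$\pi C\ge(1-\eta)\frac{n(N-t)}{N}\log|\mathcal X|-q-3 .$$
Divide by $\pi$ and apply Lemma 4. The cost on the worst input is at least $C$. $\square$

### 4.3 Comparing the Bounds

Let $C^*$ be the infimum of the costs of perfectly $t$-private protocols for $f$.

**Corollary 1.** *Let $k\to\infty$ with $1\le t<N/2$ and $t\lambda=k^{o(1)}$. Suppose that $L\le\sqrt k$, or that $n\ge k^\gamma$ for a fixed $\gamma>0$. Then*
$$(1-o(1))\frac{N-1}{N-1-t}\ \le\ \frac{C^*}{nH}\ \le\ (1+o(1))\frac{N-1}{N-2t}.$$
*In particular, $C^*\sim\frac{N-1}{N-2}nH$ if $t=1$, and $C^*\sim nH$ if $t=o(N)$. The same bounds hold for $(t,\varepsilon)$-privacy when $nk(L+m)\varepsilon\to0$.*

*Proof.* Take $\delta=1/\lambda$, which tends to zero. The factors hidden by $\tilde O$ are $k^{o(1)}$. Either hypothesis gives $E\le nk^{1-\Omega(1)}$. Since $H\ge k$, the additive terms in Theorems 2 and 3 are $o(nH)$. $\square$

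The parties of [1] are $n$ sites, the querying party and one helper, with $t=1$. Under the conditions of the corollary, the optimum is then $(1+o(1))(n+1)H$. Without the helper it is $(1+o(1))\frac{n^2}{n-1}H$.

Without privacy, $O$ can find the $k$th smallest distance by binary search. In each of $m$ steps it sends every site one bit and receives a count. It then resolves ties, tells each site how many of its items won, and collects $L$ class counts from each. For $k\ge2$ this takes $O(n(m+L)\log k)$ bits. For fixed $n$ and $L$ and $m=O(\log k)$, classification therefore takes $O(\log^2k)$ bits without privacy and $\Omega(k)$ bits with perfect privacy, even when nobody colludes.

## 5 Conclusions

Over private channels, distributed $k$-nn classification can be made perfectly private against a semi-honest minority at little more than the cost of secret-sharing the compressed lists. In the large-$k$ range of Corollary 1, our protocol has the optimal leading constant when $t=1$ or $t=o(N)$. The lower bound answers the question of [1] for unconditional privacy, whose cost can be exponentially greater than that of an insecure protocol.

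For other thresholds, our leading terms differ by the factor $1+(t-1)/(N-2t)$. This is less than 2 for $t\le N/3$, but equals $t$ when $N=2t+1$. We have not closed that gap. Our bounds also leave open the optimal cost for small $k$, and whether the same leading term can be achieved against malicious parties.
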